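# The information cost of optimal synaptic memory

Claude

*Autonomous unpublished manuscript*

**A synapse exposed to a stream of random memories forgets optimally, in the sense of Benna and Fusi, when a memory of age $t$ has strength $1/\sqrt{t\log T}$ at all ages up to a horizon $T$. We determine how much such a synapse must know about its past. For independent balanced inputs and $T\to\infty$, every stationary Markov synapse that reaches a fixed fraction $c$ of this curve holds at least $\big(\operatorname{artanh}^2(c)/2\pi^2-o(1)\big)\log T$ nats of information. The bound covers nonlinear and continuous mechanisms, and an explicit model attains it. Any other power law can be followed, within a constant factor, with less than one bit. When $c=1-\varepsilon$ tends to one with $\log(1/\varepsilon)=o(\log\log T)$, the same formula gives the smallest possible number of states, $T^{(1+o(1))\log^2(1/\varepsilon)/8\pi^2}$. In particular, no synapse with polynomially many states is asymptotically optimal.**

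## Introduction

A synapse shows the rest of the brain a single number, its weight, but maintains a large hidden biochemical state. Simple bounded synapses overwrite their memories quickly (Amit and Fusi, 1994), and hidden variables with many timescales slow this loss (Fusi et al., 2005). Benna and Fusi (2015) identified the forgetting curve that maximizes the area under the doubly logarithmic plot of the signal to noise ratio. It decays as $1/\sqrt t$, and they approximated it with a chain of communicating vessels. For a population of $N$ synapses, they estimated that their discretized chain has $(\log N)^{\kappa\log N}$ states, with $\kappa$ a constant. How much of this complexity does the curve itself require?

Existing bounds give a partial answer. The area bound of Lahiri and Ganguli (2013), for finite Markov chains with binary weights, demands at least of order $\sqrt{T/\log T}$ states to follow the curve up to age $T$. Its exponent does not depend on how closely the optimum is approached, and it does not apply to continuous variables. The streaming bound of Braverman et al. (2020) similarly charges a logarithmic number of bits for a single long timescale. Wang et al. (2026) bound recall by adding up the information stored about individual inputs. For the curve considered here, that argument yields only a constant.

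On the constructive side, $O(\log T)$ bits suffice to track polynomially decaying sums to fixed relative accuracy (Cohen and Strauss, 2006; Kopelowitz and Porat, 2008). The number of noiseless linear modes needed for a power law has also been studied (Beylkin and Monzón, 2010; Song, 2026).

Here we compute the necessary complexity, including its leading constant. We first measure it by the information that the state carries about past inputs, as in the information bottleneck approach to dynamical systems (Creutzig et al., 2009). We then show that, close to the optimum, the same formula governs the number of states.

## The memory benchmark

The inputs $x_n=\pm1$, $n\in\mathbb Z$, are independent and unbiased. A *synapse* has a state $S_n$ in a standard Borel space, drawn at each step from a fixed transition kernel given $(S_{n-1},x_n)$. The input $x_n$ is independent of everything earlier, and the joint process is stationary. The weight $w_n$ is any real function of $S_n$ with mean zero and variance one. The *memory curve* is
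$$\rho(t)=\mathbb E[w_0\,x_{1-t}],\qquad t\ge1 .$$
For $N$ independent synapses, the signal to noise ratio of the ideal observer is $\sqrt N\rho/\sqrt{1-\rho^2}$.

Bessel's inequality gives $\sum_t\rho(t)^2\le1$. Under this constraint, the doubly logarithmic area $\sum_{t\le T}t^{-1}\log\rho(t)$ is largest for the Benna–Fusi curve
$$r_T(t)=\frac{\mathbf 1_{t\le T}}{\sqrt{tH_T}},\qquad H_T=\sum_{t\le T}\frac1t .$$
A synapse has *efficiency* $c$ if $\rho(t)\ge c\,r_T(t)$ for all $t\le T$. Our constructions satisfy this pointwise requirement. Our lower bounds use only its consequence
$$\sum_{t\le T}\rho(t)\,r_T(t)\ge c. \tag{1}$$
By Jensen's inequality, (1) also holds whenever $\rho$ has at least the doubly logarithmic area of $c\,r_T$. The results are therefore the same for all three criteria.

The *stored information* is the mutual information $I=I(S_0;x_0,x_{-1},\dots)$, in nats. A synapse with $M$ states has $I\le\log M$. Let $\mathcal I(T,c)$ and $\mathcal M(T,c)$ be the infima of $I$ and $M$ over synapses of efficiency $c$.

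We call $c=c(T)\in(0,1)$ *admissible* if it is bounded away from zero and $\log\frac1{1-c}=o(\log\log T)$. Every fixed $c\in(0,1)$ is admissible.

## The cost of the optimal curve

**Theorem 1.** *For admissible $c$ and $T\to\infty$,*
$$\mathcal I(T,c)=(1+o(1))\,\Phi(c)\log T,\qquad \Phi(c)=\frac{\operatorname{artanh}^2c}{2\pi^2}.$$
*The lower bound holds for every synapse that satisfies (1).*

Each additional decade of memory thus has a definite asymptotic price.

| Efficiency $c$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Bits per decade of $T$ | 0.05 | 0.36 | 1.18 | 2.43 |

Condition (1) asks only that the weight be correlated with one number, $\sum_t r_T(t)x_{1-t}$. At a single instant this would take a bounded amount of information. The correlation must hold at every instant, however, and a synapse cannot recover an input that it has forgotten.

To use this constraint, consider exponential averages of the past with geometrically spaced timescales, and decompose them into waves along the logarithmic time axis. The weight reports the constant wave. We show that a synapse that knows this wave must also know a definite fraction of the neighboring ones. Summing over waves gives $\Phi(c)\log T$ (Methods M.2).

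The divergence with $T$ is specific to the exponent $1/2$.

**Proposition 2.** *For each $\gamma\ge0$ other than $1/2$ there is $c_\gamma>0$ such that, for every $T\ge2$, some synapse has $I\le1/2$ and*
$$\rho(t)\ge c_\gamma\,t^{-\gamma}\Big(\sum_{s\le T}s^{-2\gamma}\Big)^{-1/2}\qquad(t\le T).$$

Neither a flat curve of length $T$ nor the $1/t$ decay of the cascade model requires growing information (Methods M.4). The cost in Theorem 1 comes from serving all timescales equally.

## Constructing an optimal synapse

The bound is attained by leaky integrators that share one source of noise. For a small spacing $h$ and $j=1,\dots,m$, with $m\approx h^{-1}\log T$, put
$$\lambda_j=e^{-jh},\qquad q_j=\frac{1-\lambda_j}{1+\lambda_j},\qquad b_j=\sqrt{1-q_j^2}. \tag{2}$$
The variables evolve as
$$S_j(n)=q_jS_j(n-1)+b_j\big(x_n+(-1)^j\sigma z_n\big), \tag{3}$$
where the $z_n$ are independent standard Gaussians. The weight is proportional to $\sum_jS_j$, apart from a short buffer that corrects the first few ages.

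The noise enters neighboring timescales with opposite signs. It is strong enough to mask the input in each variable, but it nearly cancels in the sum. For the right $\sigma$, it hides everything that the lower bound allows the synapse not to know, to leading order. In other coordinates, (3) is a chain of communicating vessels with a common noise source (Methods M.3).

## Discretization and the number of states

The model (3) has a continuum of states. At high efficiency, a finite chain can be as economical.

**Theorem 3.** *There are absolute constants $A$ and $\varepsilon_0>0$ with the following property. Let $c=1-\varepsilon$ be admissible, with $\varepsilon\le\varepsilon_0$, and put $L=\log(1/\varepsilon)$. For all large $T$,*
$$\log\mathcal M(T,c)\le\Big(\frac{L^2}{8\pi^2}+AL^{3/2}\Big)\log T .$$
*If in addition $\varepsilon\to0$, then*
$$\log\mathcal M(T,1-\varepsilon)=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{8\pi^2}\,\log T .$$

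The construction groups the timescales into bands. Each band is updated rarely and stored in coordinates whose required precision falls off geometrically (Methods M.5). The second assertion follows from the first and Theorem 1, because $\Phi(1-\varepsilon)\sim L^2/8\pi^2$.

Since $\mathcal M$ is monotone in $c$, we obtain two consequences.

* Every fixed efficiency $c<1$ can be reached with polynomially many states. Conversely, for fixed $a$, a synapse with at most $T^a$ states has efficiency at most $\tanh(\pi\sqrt{2a})+o(1)$.
* Suppose that $\log M=(\kappa+o(1))\log T\log\log T$ with $\kappa>0$ fixed. This is the budget estimated by Benna and Fusi, for $T\approx N/\log N$. The best efficiency of any synapse with $M$ states is then
$$1-\exp\Big(-\big(2\pi\sqrt{2\kappa}+o(1)\big)\sqrt{\log\log T}\Big).$$

## Discussion

### How much complexity is necessary

A weight with polylogarithmically many levels carries $O(\log\log T)$ nats. By Theorem 1, if such a synapse has fixed positive efficiency, almost all of its information resides in hidden variables. A nonlinear mechanism cannot lower the information cost at leading order, since the linear model (3) already meets the general bound. A superpolynomial state space is unnecessary at any fixed efficiency, and unavoidable once the efficiency tends to one.

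### Limitations

The results are asymptotic and concern independent, balanced inputs. The constructions use graded weights, and the finite one contains a clock, whose states we count. They establish what is possible and are not proposed as biochemical mechanisms.

We determine the information at every fixed $c$, but the exponent of the number of states only as $c\to1$. As a bound on states, $T^{\Phi(c)}$ exceeds the Lahiri–Ganguli bound only for $c>\tanh\pi\approx0.996$.

## Methods

We write $\ell=\log T$. Constants in $O(\cdot)$ are absolute, and estimates hold for large $T$. Angle brackets denote the average over $\omega\in[-\pi,\pi]$, and $\preceq$ is the positive semidefinite order.

### M.1 Exponential traces

For $0<h\le1$ take $m=\lceil(\ell+\sqrt\ell)/h\rceil$ in (2), and define
$$e_j(t)=b_jq_j^{t-1},\qquad G_j(n)=\sum_{t\ge1}e_j(t)\,x_{n+1-t}.$$
Then $G(n)=QG(n-1)+b\,x_n$ with $Q=\operatorname{diag}(q_j)$. The covariance of $G=G(0)$ is the Toeplitz matrix
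$$C_{ij}=\frac{b_ib_j}{1-q_iq_j}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}=\operatorname{sech}\frac{h(i-j)}2. \tag{4}$$

We use the Jacobi elliptic functions of nome $e^{-h/2}$, with modulus $k$, complementary modulus $k'$ and quarter period $K$. Put $u=K\omega/\pi$. Poisson summation and the Fourier series of dn (DLMF, §22.11) give two expressions for the symbol of $C$:
$$\chi(\omega)=\sum_{n\in\mathbb Z}e^{\mathrm in\omega}\operatorname{sech}\frac{hn}2=\frac{2\pi}h\sum_{n\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi n)}h=\frac{2K}\pi\operatorname{dn}u .$$
Hence $\chi\ge e^{-\pi^2/h}$ and, for $|\omega|\le\pi$,
$$\chi(0)=\frac{2\pi}h\big(1+O(e^{-\pi^2/h})\big),\qquad \operatorname{dn}u=\operatorname{sech}\frac{\pi\omega}h+O(e^{-\pi^2/h}). \tag{5}$$
In particular $k'=\operatorname{dn}K=O(e^{-\pi^2/h})$. We also need the identities $\operatorname{dn}^2-\operatorname{cn}^2=k'^2\operatorname{sn}^2$ and
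$$\frac{\operatorname{dn}(u+v)+\operatorname{dn}(u-v)}2=\frac{\operatorname{dn}u\,\operatorname{dn}v}{1-k^2\operatorname{sn}^2u\,\operatorname{sn}^2v},\qquad \operatorname{dn}(u+K)=\frac{k'}{\operatorname{dn}u} \tag{6}$$
(DLMF, §§22.4, 22.6, 22.8).

**The sum of the traces.** Let $f=\frac h{\sqrt{2\pi}}\sum_je_j$. Then
$$\|f\|_2^2\le mh\big(1+O(e^{-\pi^2/h})\big),\qquad \sqrt t\,f(t)=1+O\big(e^{-\pi^2/h}+t^{-1}+e^{-\sqrt\ell/2}\big)\quad(t\le T). \tag{7}$$
The first estimate follows from $\sum_{ij}C_{ij}\le m\chi(0)$.

The second is the usual trapezoidal approximation of a power law (cf. Beylkin and Monzón, 2010). Poisson summation and $|\Gamma(\frac12+\mathrm iy)|^2=\pi/\cosh\pi y$ give
$$\frac h{\sqrt{2\pi}}\sum_{j\in\mathbb Z}2\sqrt{\lambda_j}\,e^{-2\lambda_jt}=t^{-1/2}\big(1+O(e^{-\pi^2/h})\big).$$
The terms $j>m$ contribute $O(\sqrt{\lambda_m})$. The terms with $\lambda_j>1/2$ contribute $O(e^{-t})$, both here and in $f$. For the remaining terms,
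$$e_j(t)=\frac{2\sqrt{\lambda_j}}{1-\lambda_j}e^{-2t\operatorname{artanh}\lambda_j}=2\sqrt{\lambda_j}\,e^{-2\lambda_jt}\big(1+O(\lambda_j+t\lambda_j^3)\big).$$
These errors change $f(t)$ by $O(t^{-3/2})$, which proves (7).

**Determinants.** For a real $m\times m$ matrix $B\succeq0$, put
$$\bar B(\omega)=\frac1m\sum_{i,j}B_{ij}e^{\mathrm i(i-j)\omega}.$$
This function is even and nonnegative, and $\langle\bar B\rangle=\operatorname{tr}B/m$. We have
$$\log\det B\le m\langle\log\bar B\rangle,\qquad \log\det C\ge m\langle\log\chi\rangle. \tag{8}$$
For the first inequality, apply Hadamard's inequality in the orthonormal Fourier basis with frequencies $\omega+2\pi r/m$, and average over $\omega$. The second holds because each ratio of consecutive Toeplitz determinants is a prediction error variance. By Szegő's theorem it is at least $\exp\langle\log\chi\rangle$ (Grenander and Szegő, 1958).

**The spacing for Theorem 1.** In the rest of this section and in M.2–M.3, take
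$$h=\Big[\Big(1+\log\frac1{1-c}\Big)\log\ell\Big]^{-1/2},\qquad \eta=e^{-1/h},\qquad a^2=\frac{c^2}{1-c^2}.$$
Admissibility gives $h\to0$, $\eta^{-1}=\ell^{o(1)}$, $(1-c)^{-1}=\eta^{-o(1)}$ and $m\eta=o(\ell)$. Since $|\bar C-\chi|\le m^{-1}\sum_n|n|\operatorname{sech}(hn/2)=O(1/mh^2)$, we have uniformly
$$\bar C=(1+O(\eta))\,\chi . \tag{9}$$

Next,
$$\int_0^\infty\log(1+a^2\operatorname{sech}^2v)\,dv=\operatorname{arsinh}^2a=\operatorname{artanh}^2c .$$
Indeed, both sides vanish at $a=0$, and the substitution $y=\tanh v$ shows that their derivatives in $a^2$ both equal $\int_0^1(1+a^2-a^2y^2)^{-1}dy$. By (5),
$$\big\langle\log(1+a^2\operatorname{dn}^2u)\big\rangle=\frac h{\pi^2}\operatorname{artanh}^2c+O(\eta).$$
The same holds with cn, because $a^2k'^2=O(\eta)$. Therefore
$$\frac m2\big\langle\log(1+a^2\operatorname{dn}^2u)\big\rangle\sim\frac m2\big\langle\log(1+a^2\operatorname{cn}^2u)\big\rangle\sim\Phi(c)\,\ell . \tag{10}$$

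### M.2 The lower bound

Consider any synapse satisfying (1), and let $D=\mathbb E\operatorname{Cov}(G\mid S_0)$. Then $0\preceq D\preceq C$. Define
$$d(\omega)=\bar D(\omega)/\chi(\omega).$$
This is essentially the fraction of the wave $\sum_je^{\mathrm ij\omega}G_j$ that the synapse does not know. We will prove that
$$d(\omega)\le\frac{1+O(\eta)}{1+a^2\operatorname{cn}^2u}. \tag{11}$$
This is trivial if $D=0$, so assume otherwise.

**Forgotten inputs do not return.** Given $S_0$, the pair $(x_1,S_1)$ is independent of $G(0)$. Further conditioning can only reduce an expected covariance, so stationarity gives
$$D=\mathbb E\operatorname{Cov}\big(G(1)\mid S_1\big)\succeq\mathbb E\operatorname{Cov}\big(G(1)\mid S_0,x_1,S_1\big)=QDQ .$$
By (4), the entries of $D-QDQ$ are $b_ib_jD_{ij}/C_{ij}$. Hence the matrix $B_{ij}=D_{ij}/C_{ij}$ is positive semidefinite.

It follows that $\bar D$ is the convolution of $\chi$ with the even nonnegative function $\bar B$. Writing $v=K\omega'/\pi$ and using (6),
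$$d(\omega)=\int_{-\pi}^{\pi}\frac{\operatorname{dn}v\;\bar B(\omega')}{1-k^2\operatorname{sn}^2v\,\operatorname{sn}^2u}\,\frac{d\omega'}{2\pi}.$$
As a function of $z=\operatorname{sn}^2u\in[0,1]$, this has the form $F(z)=\int(1-yz)^{-1}\mu(dy)$, with $\mu$ a nonzero positive measure on $[0,k^2]$. The Cauchy–Schwarz inequality gives $2F'^2\le FF''$, so $1/F$ is concave. Consequently
$$\frac1{d(\omega)}\ge\frac{\operatorname{cn}^2u}{d(0)}+\frac{\operatorname{sn}^2u}{d(\pi)}. \tag{12}$$

**The two endpoints.** From $D\preceq C$ and (9), we get $d(\pi)\le1+O(\eta)$.

Let $Y=\sum_tr_T(t)x_{1-t}$. By (1), $\mathbb E\operatorname{Var}(Y\mid S_0)\le1-c^2$. Expanding the square and using (7),
$$\big\|f/\sqrt{H_T}-r_T\big\|_2^2=O(e^{-\pi^2/h}+\ell^{-1/2})=O(\eta^4).$$
Therefore
$$\bar D(0)=\frac1m\,\mathbb E\operatorname{Var}\Big(\sum_jG_j\Bigm|S_0\Big)\le\frac{2\pi H_T}{mh^2}\big(1-c^2+O(\eta^2)\big).$$
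By (5), $d(0)\le(1-c^2)(1+O(\eta))$. Substituting both endpoints into (12) proves (11).

**A Gaussian copy of the traces.** Tusnády's inequality couples a sum of $m$ random signs to a standard Gaussian $Z$ so that the sum differs from $\sqrt mZ$ by at most $2+Z^2/4$ (Bretagnolle and Massart, 1989). Apply it independently to consecutive blocks of $m$ past inputs. Using fresh randomness, split each Gaussian block sum into $m$ independent standard Gaussians. Let $G^*$ be the traces of this Gaussian sequence. Then $G^*$ is Gaussian with covariance $C$, and is independent of $S_0$ given the past inputs.

Averaging $e_j$ within blocks changes it by $O(\min(1,m\lambda_j))$ in Euclidean norm. For the averaged kernel, the two traces differ by $O(1/m)$ in mean square. So $\Delta=\operatorname{Cov}(G^*-G)$ satisfies
$$\operatorname{tr}\Delta=O\Big(1+\sum_j\min(1,m\lambda_j)^2\Big)=O(\log^2\ell).$$

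**From covariance to information.** The covariance $D^*$ of $G^*-\mathbb E[G\mid S_0]$ obeys $D^*\preceq(1+\eta)D+(1+\eta^{-1})\Delta$. By (11),
$$\frac{\overline{D^*}}\chi\le\frac{1+O(\eta)+2\eta^{-1}(1+a^2)e^{\pi^2/h}\,\bar\Delta}{1+a^2\operatorname{cn}^2u}.$$
The numerator has average $1+O(\eta)$, because $\langle\bar\Delta\rangle\le\ell^{-1+o(1)}$. Now apply data processing, the maximum entropy property of the Gaussian, (8) and Jensen's inequality:
$$I\ge I(S_0;G^*)\ge\frac12\log\frac{\det C}{\det D^*}\ge\frac m2\big\langle\log(1+a^2\operatorname{cn}^2u)\big\rangle-O(m\eta).$$
By (10), this is $(1+o(1))\Phi(c)\ell$. ∎

### M.3 The matching model

Put $c_1=c+\sqrt\eta$ and $a_1^2=c_1^2/(1-c_1^2)$. Since $\sqrt\eta=o(1-c)$, equation (10) also holds for $c_1$, and $\Phi(c_1)\sim\Phi(c)$.

Use (3) with $\sigma^2=1/(k'a_1^2)$, and add to the state a buffer of the last $t_0=\lceil\sqrt\ell\rceil$ inputs. The unnormalized weight is
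$$W=\frac h{\sqrt{2\pi}}\sum_jS_j(0)+\sum_{t\le t_0}\frac{x_{1-t}}{\sqrt t}. \tag{13}$$
In the steady state $S=G+\sigma Z$. Here $Z$ is Gaussian, independent of the inputs, and has covariance $C'_{ij}=(-1)^{i-j}C_{ij}$. Note that $\det C'=\det C$ and $\overline{C'}(\omega)=\bar C(\omega+\pi)$.

**Efficiency.** By (5) and (9), the first term of (13) has variance
$$\frac{mh^2}{2\pi}\big(\bar C(0)+\sigma^2\bar C(\pi)\big)=(1+O(\eta))\,H_T(1+\sigma^2k')=(1+O(\eta))\,H_T/c_1^2 .$$
The second term has standard deviation $O(\sqrt{\log\ell})=O(\eta\sqrt{H_T})$. By (7) and $f\ge0$, we have $\mathbb E[Wx_{1-t}]\ge(1-O(\eta))/\sqrt t$ for every $t\le T$. After normalization, the efficiency is $c_1(1-O(\eta))\ge c$.

**Information.** The buffer adds at most $t_0\log2=o(\ell)$ nats. The Gaussian entropy bound, followed by (8) and (9), bounds the information in $S$ by
$$\frac12\log\frac{\det(C+\sigma^2C')}{\det(\sigma^2C')}\le\frac m2\Big\langle\log\Big(1+\frac{\chi(\omega)}{\sigma^2\chi(\omega+\pi)}\Big)\Big\rangle+O(m\eta).$$
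By (6), the fraction on the right equals $a_1^2\operatorname{dn}^2u$. Equation (10) completes the proof of Theorem 1. ∎

**Communicating vessels.** In the coordinates $S_j/\sqrt{b_j}$, the input and the readout both act along $(\sqrt{b_j})_j$. Lanczos orthogonalization from this vector turns $\mathrm{Id}-Q$ into a positive definite tridiagonal matrix $A$, whose entries next to the diagonal may be taken negative. The last column $v$ of $A^{-1}$ is then positive. Dividing the $i$th coordinate by $v_i$ gives a chain with vessel sizes $v_i^2$ and tubes $-A_{i,i+1}v_iv_{i+1}$. The input and readout are at the first vessel, and only the last one leaks.

### M.4 Other power laws

Take $h=1$ and keep only $j\le\lceil\ell\rceil$. Let $p_j\propto\lambda_j^{\gamma-1/2}$ with $\sum_jp_j=1$. Put $S_j=G_j+p_j^{-1/2}Z_j$, where the $Z_j$ are independent Gaussian autoregressions with coefficients $q_j$ and unit variance. This is a synapse, and $I\le\frac12\sum_j\log(1+p_j)\le\frac12$.

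The weight $W=\sum_jp_jS_j$ has variance at most 2. For $t\le T$, the single term $j=\max(1,\lceil\log t\rceil)$ shows that $\mathbb E[Wx_{1-t}]$ is at least a constant times $t^{-\gamma}/\sum_j\lambda_j^{\gamma-1/2}$. For $\gamma\ne1/2$, both $\sum_j\lambda_j^{\gamma-1/2}$ and $(\sum_{s\le T}s^{-2\gamma})^{1/2}$ are of order $\max(1,T^{1/2-\gamma})$. All these constants depend only on $\gamma$, which proves Proposition 2. ∎

### M.5 The model with finitely many states

The construction borrows two ideas: treating bands of timescales separately, as in fast convolution (Lubich and Schädle, 2002), and rounding in balanced coordinates (Mullis and Roberts, 1976). We use the following result.

**Eigenvalue bound** (Beckermann and Townsend, 2017). *If a positive definite matrix has entries $v_iv_j/(\lambda_i+\lambda_j)$, with all $\lambda_j\in[\lambda,e^\Lambda\lambda]$ for some $\lambda>0$, then its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy*
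$$\mu_{i+1}\le4\mu_1\exp\Big(-\frac{\pi^2i}{\Lambda+\log4}\Big). \tag{14}$$

It suffices to reach efficiency $1-O(\varepsilon)$, since rescaling $\varepsilon$ changes $L$ by $O(1)$. We may assume that $L$ exceeds a large absolute constant. Take $h=1/L$, and recall that $\varepsilon=\ell^{-o(1)}$.

**Bands.** Discard the traces with $\lambda_j>\varepsilon^{10}$. For $t>t_0=\lceil\sqrt\ell\rceil$, this lowers $f(t)$ by $O(Le^{-\varepsilon^{10}(t-1)})=O(\varepsilon/\sqrt t)$. Split the other indices into bands of $p=\lceil L^{3/2}\rceil$ consecutive values, the last band possibly shorter. There are at most $m/p+1=O(\ell/\sqrt L)$ bands, each of logarithmic width at most $\Lambda=ph=\sqrt L+O(1)$.

For a given band, let $n$ be the largest power of two such that $\beta_j=n\log(1/q_j)\le1$ throughout the band. Then $n\ge\varepsilon^{-10}/5$, $\beta_j\ge e^{-\Lambda}/3$, and $\beta_j\le nb_j^2\le2\beta_j$. For indices in the band, define
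$$\alpha_j=(nb_j^2)^{1/4},\qquad \Sigma_{ij}=\frac{C_{ij}}{\alpha_i\alpha_j},\qquad \|\zeta\|_\Sigma^2=\zeta^{\mathsf T}\Sigma\,\zeta .$$
The matrix $\Sigma$ is the covariance of the vector $(G_j/\alpha_j)$. By (4), it also measures the lasting effect on the readout of an error $\zeta$ in that vector:
$$\frac1n\sum_{t\ge0}\Big(\sum_j\alpha_jq_j^t\zeta_j\Big)^2=\|\zeta\|_\Sigma^2 . \tag{15}$$
Let $\mu_i$ and $\varphi_i$ be its eigenvalues and orthonormal eigenvectors. By (4), the bound (14) applies, and $\mu_1\le\operatorname{tr}\Sigma=e^{O(\sqrt L)}$.

By (15), $Q$ restricted to the band is a contraction in the $\Sigma$-norm. The eigenvalues of any principal submatrix of $C$ lie between $\min\chi$ and $\max\chi$, so $\Sigma$ has condition number $e^{O(L)}$. Hence
$$\sum_{r\ge0}\|Q^{nr}\|_\Sigma\le\sum_{r\ge0}\min\big(1,e^{O(L)-re^{-\Lambda}/3}\big)=e^{O(\sqrt L)}. \tag{16}$$

**Registers and updates.** The synapse has a buffer of the last $t_0$ inputs and a clock whose period $\Omega\in[T^2,2T^2)$ is a power of two. One counter holds the sum of the inputs of the current period, modulo $\Omega$. The counter and all band registers are cleared at the start of each period. A uniformly distributed clock then makes the process stationary.

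Each band divides time into blocks of length $n$, and each block into $\nu$ equal sub-blocks, where $\nu\in[1/\varepsilon,2/\varepsilon)$ is a power of two. Let $\theta\in(0,1]$ be the endpoint of the current sub-block, as a fraction of the block. Let $g$ be a power of two in $(\varepsilon^3\sqrt n/2,\varepsilon^3\sqrt n\,]$, and put $R=\lceil L\rceil$.

The band stores an integer $P$, moments $y_0,\dots,y_R$, and a vector $V$. All rounding is random and unbiased between the two nearest grid points, with independent coins, as in Benna and Fusi (2015). The updates are performed in this order.

1. At every step, add the input to $P$.
2. At the end of a sub-block, replace each $y_r$ by $y_r+\theta^rP/\sqrt n$, rounded to $\varepsilon^3\mathbb Z$. Then subtract from $P$ its rounding to $g\mathbb Z$.
3. At the end of a block, replace $V_j$ by $q_j^n\big(V_j+b_j\sqrt n\sum_r\beta_j^ry_r/r!\big)$ and clear the moments. Round the component of $(V_j/\alpha_j)$ along each $\varphi_i$ to a multiple of $\sqrt{\varepsilon/\mu_i}$.

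After $i$ steps of the current block, $0\le i<n$, the band reports
$$\hat G_j=q_j^i\Big[V_j+b_j\sqrt n\sum_{r=0}^R\frac{\beta_j^r}{r!}\Big(y_r+\frac{\theta^rP}{\sqrt n}\Big)\Big].$$
The weight $W$ is given by (13), with $\hat G_j$ in place of $S_j$.

**Efficiency.** Without rounding, the dynamics is linear and step 2 resets $P$ to zero. In the exact trace, an input at position $i$ of its block carries a factor $q_j^{-i}=e^{\beta_ji/n}$. We have replaced this by $\sum_{r\le R}(\beta_j\theta)^r/r!$, with relative error $O(1/\nu+1/R!)=O(\varepsilon)$. So an input of age $t$ from the current period enters $\hat G_j$ with coefficient $e_j(t)(1+O(\varepsilon))$.

The rounding errors, including the remainder left in $P$, propagate linearly. Given the inputs and the clock, they are martingale differences and are independent between bands.

The errors of step 2 total $O(\nu\varepsilon^3)=O(\varepsilon^2)$ per moment and block. Since $V_j$ decays by $e^{-\beta_j}$ per block, their accumulated effect is at most $\varepsilon^2e^{O(\sqrt L)}\le\varepsilon$. This bounds both their effect on the band's sum $\sum_j\hat G_j$ and the $\Sigma$-norm of their effect on $(V_j/\alpha_j)$.

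Each error $\zeta$ of step 3 has $\|\zeta\|_\Sigma^2\le p\varepsilon$, and there is one every $n$ steps. By (15), their effect on the band's sum has variance at most $p\varepsilon$, averaged over the clock. Summing over bands, rounding adds $O(h^2m\varepsilon)=O(\varepsilon\ell)$ to $\mathbb EW^2$ and leaves the signal unchanged.

An input of age $t\le T$ belongs to the current period with probability at least $1-1/T$. Together with (7), this gives
$$\mathbb EW^2\le(1+O(\varepsilon))H_T,\qquad \mathbb E[Wx_{1-t}]\ge\frac{1-O(\varepsilon)}{\sqrt t}\quad(t\le T). \tag{17}$$

**Ranges of the registers.** The updates keep $P$ congruent to the shared counter modulo $g$. Given the counter, a band is therefore described by the integers
$$\lfloor P/g\rfloor,\qquad y_r/\varepsilon^3,\qquad \sqrt{\mu_i/\varepsilon}\;\varphi_i\cdot(V_j/\alpha_j)_j .$$
Collect these integers from all bands into $J\in\mathbb Z^d$. We have $10\ell\le d=O(L\ell)$.

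At a fixed clock value, each $J_a$ is a linear function of the inputs plus a rounding error. We choose $s_a\ge1$ to bound both the standard deviation of the linear part and the largest possible error. For the first two kinds of coordinate, $s_a=2\varepsilon^{-3}$ suffices.

For the third kind, the exact traces contribute a standard deviation of at most $\mu_i/\sqrt\varepsilon$. The relative error $O(\varepsilon)$ in their kernels adds at most $\sqrt\varepsilon\,e^{O(\sqrt L)}$. By (16), the rounding error is always at most $e^{O(\sqrt L)}$. We may thus take $s_a=e^{O(\sqrt L)}\max(1,\mu_i/\sqrt\varepsilon)$.

By (14), one band contributes to $\sum_a\log s_a$ at most
$$O(RL+p\sqrt L)+\sum_{i\ge0}\Big(\frac L2-\frac{\pi^2i}{\Lambda+\log4}\Big)_+=\frac{\Lambda L^2}{8\pi^2}+O(L^2).$$
Summing over bands,
$$\sum_a\log s_a\le\Big(\frac{L^2}{8\pi^2}+O(L^{3/2})\Big)\ell . \tag{18}$$

**Removing rare states.** Fix the clock value and write $(J_a/s_a)_a=Ux+\xi$. The rows of $U$ have norm at most one, and $|\xi_a|\le1$. Put $E=\mathrm{Id}+UU^{\mathsf T}$ and $\|v\|_*^2=v^{\mathsf T}E^{-1}v$. Hadamard's inequality gives $\det E\le2^d$.

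We have $\|Ux\|_*^2=x^{\mathsf T}\Pi x$, where $0\preceq\Pi\preceq\mathrm{Id}$ has rank at most $d$. With $z$ a standard Gaussian vector, the bound $\cosh y\le e^{y^2/2}$ gives
$$\mathbb E\,e^{x^{\mathsf T}\Pi x/4}=\mathbb E\,e^{z^{\mathsf T}\Pi^{1/2}x/\sqrt2}\le\mathbb E\,e^{z^{\mathsf T}\Pi z/4}\le2^{d/2}.$$
So $\|Ux\|_*\le2\sqrt d$ except with probability $e^{-d/2}\le T^{-5}$. Outside this exceptional event, $\|(J_a/s_a)\|_*\le3\sqrt d$.

The unit cubes centered at integer vectors in this ellipsoid have disjoint interiors, and they lie in the corresponding ellipsoid of radius $4\sqrt d$. Comparing volumes, there are at most $e^{O(d)}\prod_as_a$ such vectors.

Keep only these vectors. If an update would leave the allowed set, the synapse sets its weight to zero until the next period, while the clock and buffer keep running. This happens in a given period with probability at most $\Omega T^{-5}\le2T^{-3}$. The change cannot increase $\mathbb EW^2$. By Cauchy–Schwarz, it alters each $\mathbb E[Wx_{1-t}]$ by $O(\sqrt\ell\,T^{-3/2})$. Thus (17) still holds, and centering and normalizing $W$ gives efficiency $1-O(\varepsilon)$.

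The clock, counter and buffer contribute a factor $e^{O(\ell)}$ to the number of states, and $d=O(L\ell)$. Equation (18) now proves Theorem 3. ∎

## References

Amit, D.J., and Fusi, S. (1994). Learning in neural networks with material synapses. *Neural Comput.* 6, 957–982.

Beckermann, B., and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 1227–1248.

Benna, M.K., and Fusi, S. (2015). Computational principles of biological memory. arXiv:1507.07580.

Beylkin, G., and Monzón, L. (2010). Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 131–149.

Braverman, M., Garg, S., and Woodruff, D.P. (2020). The coin problem with applications to data streams. *Proc. FOCS*, 318–329.

Bretagnolle, J., and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* 17, 239–256.

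Cohen, E., and Strauss, M.J. (2006). Maintaining time-decaying stream aggregates. *J. Algorithms* 59, 19–36.

Creutzig, F., Globerson, A., and Tishby, N. (2009). Past-future information bottleneck in dynamical systems. *Phys. Rev. E* 79, 041925.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 22.

Fusi, S., Drew, P.J., and Abbott, L.F. (2005). Cascade models of synaptically stored memories. *Neuron* 45, 599–611.

Grenander, U., and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press.

Kopelowitz, T., and Porat, E. (2008). Improved algorithms for polynomial-time decay and time-decay with additive error. *Theory Comput. Syst.* 42, 349–365.

Lahiri, S., and Ganguli, S. (2013). A memory frontier for complex synapses. *Adv. Neural Inf. Process. Syst.* 26, 1034–1042.

Lubich, C., and Schädle, A. (2002). Fast convolution for nonreflecting boundary conditions. *SIAM J. Sci. Comput.* 24, 161–182.

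Mullis, C.T., and Roberts, R.A. (1976). Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.* 23, 551–562.

Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

Wang, J., Brunswic, L., and Sengupta, B. (2026). What exact recall costs, and what it misses. arXiv:2612.13325.
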